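# When Smooth Models Collapse: On the Limits of Iterative MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly trained on corpora that contain the output of earlier models. For maximum likelihood estimation (MLE) with accumulating data, Barzilai and Shamir (2025) proved that a local solution of the likelihood equation stays accurate in smooth families, and gave non-smooth families in which the MLE collapses. They suggested that a smooth example is unlikely to exist, and asked for necessary and sufficient conditions for avoiding collapse.

We construct a smooth example. It has one parameter, globally bounded log-likelihood derivatives of every order, and an MLE that is strongly consistent at every parameter. Nevertheless, it collapses permanently with probability tending to one as the batch size $n$ grows. We also determine the limits of this phenomenon. Such collapse can be forced within any $\omega(\log\log n)$ iterations, but not within $O(\log\log n)$. It can occur at every point of a compact null set of true parameters, but never on a set of positive measure. Both limits follow from a necessary and sufficient condition for collapse in regular families, which involves only the behavior of the MLE on real data.

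## 1 Introduction

When each model in a sequence is trained on data produced by its predecessors, errors may compound until the models bear little resemblance to the real distribution. This is known as *model collapse* (Shumailov et al., 2024). A widely studied remedy is to keep all past data (Gerstgrasser et al., 2024; Dey and Donoho, 2024). One starts with $n$ real samples, each model contributes $n$ synthetic samples, and the next model is trained on the whole pool.

Barzilai and Shamir (2025), henceforth [BS], analyzed MLE in this setting. Under classical smoothness assumptions, they showed that the error after $T$ iterations has order $n^{-1/2}$ when $n$ is at least polylogarithmic in $T$. That theorem concerns the stationary point of the likelihood nearest to the previous model. They also constructed families in which the global MLE is consistent on real data but collapses under iteration. These families are highly non-smooth, and [BS, Section 5.3] suggest that this is unavoidable.

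We show that it can be avoided. Theorem 5 gives a single uniformly smooth family on $(0,1)$, independent of $n$, whose MLE is consistent everywhere. Started from the uniform distribution, iterative MLE reaches total variation distance $1-\epsilon$ from the truth and stays that far forever. The number of iterations needed can grow arbitrarily slowly with $n$. If the MLE must be strongly consistent, any number growing faster than $\log\log n$ is attainable.

We complement the example with a theory of when such behavior is possible. Theorem 1 shows that the *entire infinite corpus* generated by local retraining is contiguous to real data drawn from a random parameter within $O(n^{-1/2})$ of the truth. This yields a necessary and sufficient condition for collapse (Theorem 2), answering the question in [BS, Section 6] for families that satisfy their regularity assumptions.

The criterion shows that both speeds in our example are optimal (Theorem 4). It also shows that the intuition of [BS] is correct almost everywhere: if the MLE is strongly consistent, the true parameters at which it collapses form a null set (Theorem 3). Theorem 6 shows that our description of this set is exact up to countable unions, and that ordinary consistency would not suffice.

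## 2 Related Work

Gerstgrasser et al. (2024) showed that accumulating data inflates the risk of linear regression by a factor of at most $\pi^2/6$. Dey and Donoho (2024) extended this to exponential families by comparing the generated corpus with an i.i.d. one through contiguity. We take the idea of using contiguity from them. Their comparison fixes the number of iterations and uses the i.i.d. law at the true parameter. That law is unsuitable over an infinite horizon, since the models converge to a random limit, and we replace it with a mixture.

The closest work is [BS], whose assumptions we adopt. Our analysis of the local process starts from their expansion of consecutive iterates. More recent work treats entity ranking (Jin and Yu, 2026), interacting learners (Wu et al., 2026), and sharp conditions on the supply of fresh data in Gaussian estimation (Turgeman and Tirer, 2026). We know of no earlier example of collapse under accumulation in a regular family with a consistent MLE.

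The proof of Theorem 1 draws on prequential statistics. On i.i.d. data, plug-in prediction and Bayesian prediction are known to incur the same leading penalty $\frac d2\log t$ (Dawid, 1984; Rissanen, 1986; Skouras and Dawid, 1999; Grünwald and de Rooij, 2005). We need this agreement up to a bounded error, uniformly in time and batch size, and on self-generated data as well. The broader analogy between self-generated data and Bayesian sampling underlies martingale posteriors (Fong et al., 2023; Fong and Yiu, 2024).

Lastly, placing overfitted densities at infinity in the parameter space is a classical way to make the MLE inconsistent (Bahadur, 1958). Our construction has to preserve consistency, so it must control exactly which datasets select those densities. The resulting picture, in which an anomaly is possible but only on a null set, parallels Le Cam's (1953) theorem on superefficiency.

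## 3 Setting and Notation

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $B_r(\theta)$ for a closed ball, and $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and Kullback–Leibler divergence. The dimension $d$ is fixed, and $O_P$ refers to $n\to\infty$. Two sequences of laws $Q_n,M_n$ are *mutually contiguous* if $Q_n(E_n)\to0\iff M_n(E_n)\to0$ for all events $E_n$.

For a closed set $F\subseteq\mathbb R^d$, let $\operatorname{thin}(F)$ be the set of points of $F$ that are not Lebesgue density points of $F$. This set is null by the density theorem, and nowhere dense because it lies in the boundary of $F$. If $F$ is null, then $\operatorname{thin}(F)=F$.

### 3.2 Iterative Maximum Likelihood Estimation

Let $\{p_\theta\}_{\theta\in\Theta}$, $\Theta\subseteq\mathbb R^d$, be densities on a standard Borel space $\mathcal X$. A *corpus* is a sequence $(x_1,x_2,\dots)\in\mathcal X^{\mathbb N}$. We write $P_\theta$ for the law of an i.i.d. corpus from $p_\theta$, and
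$$\hat\theta_N\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{i=1}^N\log p_\theta(x_i).$$
We assume that a maximizer exists and is chosen measurably, without regard to the order of the sample. Existence is proved for our examples. The MLE is *consistent* at $\theta$ if $\hat\theta_N\to\theta$ in $P_\theta$-probability, and *strongly consistent* if the convergence is almost sure.

Fix a true parameter $\theta^\star$ and set $\theta^{(0)}=\theta^\star$. For $t=0,1,\dots$, iterative MLE draws the batch $x_{nt+1},\dots,x_{n(t+1)}$ i.i.d. from $p_{\theta^{(t)}}$ and sets $\theta^{(t+1)}=\hat\theta_{n(t+1)}$. This is Algorithm 1 of [BS]. We denote the law of its corpus by $\mathbb P_n$.

**Definition 1.** The parameter $\theta^\star$ is a *collapse point* if, for some $\epsilon>0$,
$$\limsup_{n\to\infty}\ \mathbb P_n\Big(\sup_T\|\theta^{(T)}-\theta^\star\|>\epsilon\Big)>0.$$

We call the family *regular at* $\theta^\star$ if it satisfies the following assumptions of [BS], for some positive $r,K_1,K_2,K_3,\lambda_0$.

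**Assumption 1.** We have $B_r(\theta^\star)\subseteq\Theta$. The distributions are distinct, and their densities are positive on the same set.

**Assumption 2.** The function $\log p_\theta(x)$ is $C^3$ in $\theta$, and differentiation under the integral sign is valid. For $\theta\in B_r(\theta^\star)$, all $u\ge0$ and all $x$,
$$\Pr_{X\sim p_\theta}\big(\|\nabla\log p_\theta(X)\|\ge u\big)\le2e^{-u^2/(2K_1^2)},\qquad \|\nabla^2\log p_\theta(x)\|\le K_2,\qquad \|\nabla^3\log p_\theta(x)\|\le K_3.$$

**Assumption 3.** The Fisher information satisfies $\mathcal I(\theta)\succeq\lambda_0I_d$ on $B_r(\theta^\star)$.

## 4 A Criterion for Consistency of Iterative MLE

Suppose that the family is regular at $\theta^\star$. Put $\rho=\min\{r,\lambda_0/(8K_3)\}$ and $B=B_\rho(\theta^\star)$. We compare two auxiliary ways of producing a corpus.

* The *local process*, with law $Q_n$, draws batch $t$ from $p_{\vartheta_t}$. Here $\vartheta_0=\theta^\star$, and $\vartheta_t$ is a measurable maximizer over $B$ of the likelihood of the first $nt$ points. We take $\vartheta_t=\hat\theta_{nt}$ whenever the latter lies in $B$.
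* The *real-data mixture* is $M_n=\int P_\theta\,\pi_n(d\theta)$, where $\pi_n$ is $\mathcal N(\theta^\star,I_d/n)$ conditioned on $B$. It involves no retraining.

**Theorem 1.** *The laws $Q_n$ and $M_n$ on $\mathcal X^{\mathbb N}$ are mutually contiguous. Moreover, $\sup_t\|\vartheta_t-\theta^\star\|=O_P(n^{-1/2})$ under $Q_n$.*

Thus no test separates the two corpora with vanishing error, even if it sees all generations in order. Iterative MLE agrees with the local process until it first leaves $B$, which gives the following criterion.

**Theorem 2.** *Let the family be regular at $\theta^\star$. For $\epsilon\in(0,\rho]$ and any horizons $T_n\in\mathbb N\cup\{\infty\}$, let*
$$E_n=\big\{\|\hat\theta_{nT}-\theta^\star\|>\epsilon\text{ for some integer }1\le T\le T_n\big\}.$$
*Then $\mathbb P_n(E_n)\to0$ if and only if $M_n(E_n)\to0$. The same equivalence holds for convergence to $1$, and both hold along any subsequence.*

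Equivalently, collapse is avoided exactly when $h\mapsto P_{\theta^\star+h/\sqrt n}(E_n)$ tends to zero in Lebesgue measure on bounded sets. The MLE must work on real data from most parameters within $O(n^{-1/2})$ of the truth. Pointwise strong consistency provides this at almost every point.

**Theorem 3.** *Suppose that, at every point of an open set $U\subseteq\Theta$, the family is regular and the MLE is strongly consistent. Then the collapse points in $U$ are contained in $\bigcup_{j\ge1}\operatorname{thin}(F_j)$ for some closed sets $F_j$. In particular, they form a null and meager set. At every other $\theta^\star\in U$,*
$$\sup_{T\ge1}\|\theta^{(T)}-\theta^\star\|=O_P(n^{-1/2}).$$

Consistency at $\theta^\star$ alone limits how soon collapse can happen.

**Theorem 4.** *In the setting of Theorem 2:*

1. *If the MLE is consistent at $\theta^\star$ and $T_n$ is bounded, then $\mathbb P_n(E_n)\to0$.*
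2. *If the MLE is strongly consistent at $\theta^\star$ and $T_n=O(\log\log n)$, then $\liminf_n\mathbb P_n(E_n)<1$. If moreover $T_n=o(\log\log n)$, this limit inferior is $0$.*

Theorems 2–4 are proved in Appendix C.

### 4.1 Proof Sketch of Theorem 1

The full proof is in Appendix B. Let $\ell_s$ be the log-likelihood of batch $s$, and let $L_t=\sum_{s<t}\ell_s$. The log-likelihood ratio of $Q_n$ to $M_n$ on the first $t$ batches is
$$\Lambda_t=\sum_{s<t}\ell_s(\vartheta_s)-\log\int e^{L_t(\theta)}\,\pi_n(d\theta).\tag{1}$$

Refitting after batch $s$ increases the pooled log-likelihood by about $d/(2(s+1))$ on average. We show that the deviations from this value have bounded partial sums, so the first term of (1) is $L_t(\vartheta_t)-\frac d2\log t+O_P(1)$.

The second term has the same expansion. The likelihood is concentrated on a ball of radius $(nt)^{-1/2}$, whose mass under $\pi_n$ has order $t^{-d/2}$. The logarithms cancel, and $\sup_t|\Lambda_t|$ is bounded in probability under both laws.

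## 5 Insufficiency of Smoothness

We now show that the exceptions left open by Theorems 3 and 4 occur, even under global smoothness.

**Definition 2.** A family of distinct distributions with positive densities, indexed by an interval, is *uniformly smooth* if $\log p_\theta(x)$ is $C^\infty$ in $\theta$ and
$$\sup_{\theta,x}|\partial_\theta^j\log p_\theta(x)|<\infty\quad\text{for every }j\ge1,\qquad\inf_\theta\mathcal I(\theta)>0.$$

Such a family is regular at every interior point, with the same $K_1,K_2,K_3,\lambda_0$. It is also Lipschitz in total variation, so consistency implies the TV-consistency considered in [BS]. All families below have $\mathcal X=(0,1)$ and $\Theta=[-2,\infty)$, and $p_0$ is the uniform density.

### 5.1 Smooth Models Can Collapse Permanently

**Theorem 5.** *Let $\epsilon>0$ and let $\phi:\mathbb N\to\mathbb N$ tend to infinity. There is a uniformly smooth family whose MLE is consistent at every parameter, such that for $\theta^\star=0$,*
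$$\mathbb P_n\Big(\mathrm{TV}(p_{\theta^{(T)}},p_{\theta^\star})\ge1-\epsilon\ \text{ for all }T\ge\phi(n)\Big)\longrightarrow1.$$
*If $\phi(n)/\log\log n\to\infty$, the family can be chosen so that the MLE is strongly consistent at every parameter.*

Theorem 4 excludes bounded $\phi$ in the first statement and $\phi=O(\log\log n)$ in the second.

We describe the idea here and give the proof in Appendices D and E. Near zero, our family is the exponential family $q_\theta(x)\propto e^{-\theta x}$. Far out, it puts most of its mass near $x=0$. For each dataset on a prescribed list, one distant parameter also puts a little mass on tiny intervals around the data points. Its density there is just enough to beat the best $q_\theta$ on that dataset.

The difficulty is that this parameter might also win on subsets of the dataset, which could destroy consistency. However, the proper subsets of a generic dataset all have a different mean from the whole. On any such subset, the exponential family gains a little by refitting. We make the advantage of the distant parameter smaller than this gain, so that the MLE fails essentially only on the list.

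We then list the datasets of size $N$ whose fitted parameter has absolute value between $\sqrt{\psi(N)/N}$ and $N^{-1/10}$. If $\psi(N)\gg\log\log N$, real data from any fixed parameter eventually avoid this range, by the law of the iterated logarithm. Under retraining, the error stays of order $n^{-1/2}$ while $N=nT$ grows. The pool therefore enters the list once $T\gg\psi(N)$.

### 5.2 Collapse on a Prescribed Set

Let $C_\epsilon$ be the event that $\mathrm{TV}(p_{\theta^{(T)}},p_{\theta^\star})\ge1-\epsilon$ for all sufficiently large $T$.

**Theorem 6.** *Let $\epsilon\in(0,1)$.*

1. *For every nonempty compact $F\subseteq[-\frac12,\frac12]$, there is a uniformly smooth family, with an everywhere strongly consistent MLE, such that $\limsup_n\mathbb P_n(C_\epsilon)>0$ for every $\theta^\star\in\operatorname{thin}(F)$. If $F$ is null, then $\mathbb P_n(C_\epsilon)\to1$ for every $\theta^\star\in F$.*
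2. *There is a uniformly smooth family, with an everywhere consistent MLE, such that $\mathbb P_n(C_\epsilon)\to1$ for every $\theta^\star\in[-\frac12,\frac12]$.*

In particular, the collapse points of a strongly consistent MLE can have Hausdorff dimension one. Affine reparametrization extends part 1 to every compact subset of $\mathbb R$. Hence, for $d=1$, the description in Theorem 3 is exact up to countable unions. Part 2 shows that Theorem 3 needs strong consistency: retraining can turn occasional failures into a permanent one.

### 5.3 Implications and Relation to Earlier Guarantees

Our families satisfy every assumption of [BS, Theorem 4.1] at $\theta^\star$. That theorem therefore cannot be extended from the nearest stationary point to the global MLE, even when the global MLE is strongly consistent everywhere. Local and global maximization can agree asymptotically on real data and still behave very differently under retraining.

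Theorem 5 also strengthens the negative result [BS, Theorem 5.2] for large $n$. That example has infinitely many parameters and varying supports, and reaches distance $3/8$ at some iteration. Ours has one parameter, is uniformly smooth, and remains at distance $1-\epsilon$ from iteration $\phi(n)$ onward.

## 6 Discussion

In regular families, collapse under data accumulation is determined by how the MLE behaves on real data from parameters near the truth. Smoothness and strong consistency rule it out almost everywhere, but allow it on null sets after slightly more than $\log\log n$ iterations.

Our results are asymptotic in $n$ with $d$ fixed, and our examples are artificial. They also need an unbounded parameter set. On a compact interval, the MLE of a uniformly smooth family is uniformly strongly consistent (as in the proof of Lemma D.3), and Theorem 2 then excludes collapse at interior points. It remains open whether a similar criterion holds when the Fisher information is singular.

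## Appendix A: Preparatory Results

Positive constants $c,C$ may depend on the family and on $d$, but not on $n$ or $t$.

Regularity gives $\mathbb E_\theta\nabla\log p_\theta=0$ and $\mathcal I(\theta)=-\mathbb E_\theta\nabla^2\log p_\theta$ on $B$. By Taylor's theorem and Pinsker's inequality, for $\theta,\theta'\in B$,
$$\mathrm{KL}(p_\theta\|p_{\theta'})\le\tfrac{K_2}2\|\theta-\theta'\|^2,\tag{2}$$
$$\|\mathcal I(\theta)-\mathcal I(\theta')\|\le K_3\|\theta-\theta'\|+2K_2\mathrm{TV}(p_\theta,p_{\theta'})\le C\|\theta-\theta'\|.\tag{3}$$
If $E$ depends only on the first $N$ points, data processing and (2) give
$$P_\theta(E)\log\frac1{P_{\theta^\star}(E)}\le\tfrac{K_2}2N\|\theta-\theta^\star\|^2+\log2.\tag{4}$$

For random variables $Y_t$ that may depend on $n$, we write $Y_t=O^*(a_t)$ if $\sup_t\|Y_t\|/a_t=O_P(1)$.

**Lemma A.1.** *Let $Z_t$ be a martingale in a fixed Euclidean space, with $Z_0=0$.*

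1. *If $\mathbb E\|Z_{t+1}-Z_t\|^2\le C$ for all $t$, then $Z_t=O^*((t+1)^{3/5})$.*
2. *If $\mathbb E\|Z_{t+1}-Z_t\|^2\le C(t+1)^{-2}$ for all $t$, then $Z_t$ converges and $Z_\infty-Z_t=O^*((t+1)^{-2/5})$. In particular, $Z_t=O^*(1)$.*

*Proof.* Convergence in part 2 follows from boundedness in $L^2$. Consider the block $2^k\le t+1<2^{k+1}$. By Doob's inequality, the expected maximum over this block of $\|Z_t\|^2$ in part 1 is at most $C2^k$, and that of $\|Z_\infty-Z_t\|^2$ in part 2 is at most $C2^{-k}$. After dividing by the square of the claimed rate, both bounds become $C2^{-k/5}$. Sum over $k$. ∎

## Appendix B: Proof of Theorem 1

Recall that $\ell_t(\theta)=\sum_{i=nt+1}^{n(t+1)}\log p_\theta(x_i)$ and $L_t=\sum_{s<t}\ell_s$. We treat both laws together, writing $\nu_t$ for the parameter that generates batch $t$. Under $Q_n$, we have $\nu_t=\vartheta_t$. Under $M_n$, we have $\nu_t=\nu$ for a single draw $\nu\sim\pi_n$. Let $\mathcal F_t$ be generated by the first $t$ batches, together with $\nu$ in the second case.

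Put $\xi_t=\nabla\ell_t(\nu_t)/\sqrt n$. Given $\mathcal F_t$, it has mean zero and covariance $\mathcal I(\nu_t)$. Assumption 2 and the Marcinkiewicz–Zygmund inequality give $\mathbb E\|\xi_t\|^{20}\le C$. By Markov's inequality and a union bound,
$$\xi_t=O^*((t+1)^{1/10}).\tag{5}$$

**Step 1: Concavity.** By Lemma A.1, the martingale
$$W_t=n^{-1/2}\sum_{s<t}\big(-\nabla^2\ell_s(\nu_s)-n\mathcal I(\nu_s)\big)$$
is $O^*((t+1)^{3/5})$. For $\theta\in B$ and $t\ge1$,
$$\Big\|\frac{-\nabla^2L_t(\theta)}{nt}-\frac1t\sum_{s<t}\mathcal I(\nu_s)\Big\|\le\frac{\|W_t\|}{\sqrt n\,t}+\frac{K_3}t\sum_{s<t}\|\theta-\nu_s\|.\tag{6}$$
The last term is at most $2\rho K_3\le\lambda_0/4$. Hence, with probability tending to one,
$$\tfrac{\lambda_0}2\,nt\,I_d\preceq-\nabla^2L_t(\theta)\preceq K_2\,nt\,I_d\qquad\text{for all }t\ge1,\ \theta\in B.\tag{7}$$
The pathwise estimates below are made on this event. On it, strong concavity and $L_t(\vartheta_t)\ge L_t(\theta)$ give
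$$\|\vartheta_t-\theta\|\le\frac{4\|\nabla L_t(\theta)\|}{\lambda_0nt}\qquad(\theta\in B).\tag{8}$$

**Step 2: Convergence of the iterates.** We claim that, under either law, there is a random $\vartheta_\infty$ with
$$\sqrt n\,\big(\|\vartheta_t-\vartheta_\infty\|+\|\nu_t-\vartheta_\infty\|\big)=O^*((t+1)^{-2/5}),\qquad t\ge0.\tag{9}$$

Under $M_n$, take $\vartheta_\infty=\nu$. The case $t=0$ follows from the definition of $\pi_n$. For $t\ge1$, apply (8) at $\nu$, and apply Lemma A.1 to $\sum_{s<t}\xi_s$.

Under $Q_n$, let $\sigma$ be the first time at which $\vartheta_t\in\partial B$, and put $\Delta_t=\vartheta_{t+1}-\vartheta_t$. For $t<\sigma$ we have $\nabla L_t(\vartheta_t)=0$, so $\nabla L_{t+1}(\vartheta_t)=\sqrt n\,\xi_t$. By (8),
$$\sqrt n\,\|\Delta_t\|\le C\|\xi_t\|/(t+1).\tag{10}$$
If also $t+1<\sigma$, then $H_t\Delta_t=\sqrt n\,\xi_t$, where $H_t$ is the average of $-\nabla^2L_{t+1}$ over the segment $[\vartheta_t,\vartheta_{t+1}]$.

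Compare $H_t$ with the $\mathcal F_t$-measurable matrix $A_t=nI_d-\nabla^2L_t(\vartheta_t)$. By (7), both are $\succeq cn(t+1)I_d$ with $c=\min\{1,\lambda_0/2\}$. By (10),
$$\|H_t-A_t\|\le(K_2+1)n+K_3nt\|\Delta_t\|\le Cn(1+\|\xi_t\|).$$
Using $H_t^{-1}-A_t^{-1}=H_t^{-1}(A_t-H_t)A_t^{-1}$ and (5), we obtain
$$\sqrt n\,\Delta_t=nA_t^{-1}\xi_t+O^*((t+1)^{-9/5})\qquad(t+1<\sigma).\tag{11}$$

Define a martingale whose increment is $nA_t^{-1}\xi_t$ when $A_t\succeq cn(t+1)I_d$, and zero otherwise. It satisfies part 2 of Lemma A.1. Summing (11), and using (10) for a possible last step, gives
$$\sup_{t\le\sigma}\sqrt n\,\|\vartheta_t-\theta^\star\|=O_P(1).$$
Thus $\sigma=\infty$ with probability tending to one. Summing (11) from $t$ to infinity now proves (9).

Since $\vartheta_0=\theta^\star$, (9) implies $\sup_t\|\vartheta_t-\theta^\star\|=O_P(n^{-1/2})$ under both laws. This proves the second assertion of the theorem. We may also assume from now on that every $\vartheta_t$ is interior to $B$.

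**Step 3: The gain from refitting.** Under either law, define $\Delta_t$ and $H_t$ as above, and let
$$r_t=L_{t+1}(\vartheta_{t+1})-L_{t+1}(\vartheta_t).$$
Taylor expansion at $\vartheta_{t+1}$ gives $r_t=\frac12\Delta_t^\top H_t'\Delta_t$, where $H_t'$ is a weighted average of $-\nabla^2L_{t+1}$ over the same segment. By (9) and the Hessian bound,
$$n^{-1/2}H_t\Delta_t=n^{-1/2}\nabla\ell_t(\vartheta_t)=\xi_t+O^*((t+1)^{-2/5}).$$
By (3), (6) and (9), both $H_t/(n(t+1))$ and $H_t'/(n(t+1))$ equal $\mathcal I(\nu_t)+O^*((t+1)^{-2/5})$. Their eigenvalues lie in $[\lambda_0/2,K_2]$. Together with (5), this yields
$$r_t=\frac{\xi_t^\top\mathcal I(\nu_t)^{-1}\xi_t}{2(t+1)}+O^*((t+1)^{-6/5}).$$
The numerator has conditional mean $d$ and bounded second moment. Telescoping and applying part 2 of Lemma A.1, we get for $t\ge1$
$$L_t(\vartheta_t)-\sum_{s<t}\ell_s(\vartheta_s)=\sum_{s<t}r_s=\frac d2\log t+O^*(1).\tag{12}$$

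**Step 4: The mixture.** By (7), for $\theta\in B$,
$$\tfrac{\lambda_0}4nt\|\theta-\vartheta_t\|^2\le L_t(\vartheta_t)-L_t(\theta)\le\tfrac{K_2}2nt\|\theta-\vartheta_t\|^2.$$
The density of $\pi_n$ is at most $Cn^{d/2}$. If $\sqrt n\|\vartheta_t-\theta^\star\|\le A$ and $n$ is large in terms of $A$, this density is at least $c(A)n^{d/2}$ on the ball of radius $(nt)^{-1/2}$ about $\vartheta_t$. Integration gives
$$\log\int e^{L_t}\,d\pi_n=L_t(\vartheta_t)-\frac d2\log t+O^*(1).\tag{13}$$

**Step 5: Contiguity.** By (1), (12) and (13), $\sup_t|\Lambda_t|=O_P(1)$ under both laws. For every $A>0$ and every event $E$ that depends on finitely many batches,
$$Q_n(E)\le e^AM_n(E)+Q_n\big(\sup_t|\Lambda_t|>A\big).$$
The monotone class theorem extends this inequality to all events. It also holds with $Q_n$ and $M_n$ interchanged. Letting $n\to\infty$ and then $A\to\infty$ proves mutual contiguity. ∎

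## Appendix C: Proofs of Theorems 2–4

**Proof of Theorem 2.** Let
$$\tau=\inf\{T\ge1:\hat\theta_{nT}\notin B\}.$$
On $\{\tau>t\}$, the laws $\mathbb P_n$ and $Q_n$ generate batch $t$ in the same way. They can therefore be coupled so that $\tau$ and the first $n\tau$ points coincide, including when $\tau=\infty$. Since $\epsilon\le\rho$, these data determine $E_n$. Hence $\mathbb P_n(E_n)=Q_n(E_n)$. Apply Theorem 1 to $E_n$ and to its complement. For a subsequence, use the empty event at all other indices. ∎

**Proof of Theorem 3.** For positive integers $k,m$, set
$$F_{k,m}=\Big\{\theta\in U:P_\theta\Big(\sup_{N\ge m}\|\hat\theta_N-\theta\|>\tfrac1k\Big)\le\tfrac1k\Big\}.$$
If $N$ is restricted to a finite range, the probability is lower semicontinuous in $\theta$ by Fatou's lemma. Taking a supremum over ranges preserves this property. Hence $F_{k,m}$ is relatively closed in $U$. Strong consistency gives $\bigcup_mF_{k,m}=U$ for each $k$.

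Let $\theta^\star\in U$ lie in none of the sets $\operatorname{thin}(\overline{F_{k,m}})$. Fix $\epsilon\in(0,\rho]$ and $k\ge2/\epsilon$, and choose $m$ with $\theta^\star\in F_{k,m}$. Then $\theta^\star$ is a density point of $F_{k,m}$, so $\pi_n(F_{k,m})\to1$. For $n\ge m$ and $T_n=\infty$,
$$M_n(E_n)\le\pi_n(F_{k,m}^c)+\pi_n\big(\|\theta-\theta^\star\|>\epsilon/2\big)+\tfrac1k=\tfrac1k+o(1).$$
Since $k$ is arbitrary, Theorem 2 shows that $\theta^\star$ is not a collapse point.

At any point that is not a collapse point, $\mathbb P_n(\tau=\infty)\to1$. The rate then follows from the coupling above and Theorem 1. ∎

**Proof of Theorem 4.** In part 1, consistency gives $P_{\theta^\star}(E_n)\to0$. By (4), $P_{\theta^\star+h/\sqrt n}(E_n)\to0$ for every fixed $h$. Dominated convergence gives $M_n(E_n)\to0$, and Theorem 2 applies.

For part 2, suppose that one of the two conclusions fails. By Theorem 2, there are $R,c>0$ and, for all large $n$, parameters $\theta_n$ such that
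$$\|\theta_n-\theta^\star\|\le R/\sqrt n,\qquad P_{\theta_n}(E_n)\ge c.$$
Indeed, if the first conclusion fails then $M_n(E_n)\to1$, so we may take $c=1/2$ and *any* $R>0$. If the second fails then $\liminf M_n(E_n)>0$, so some pair $R,c$ works. By (4), choosing $R$ small in the first case,
$$\log\frac1{P_{\theta^\star}(E_n)}\le\frac{K_2R^2T_n/2+\log2}c\le\frac14\log\log n$$
for all large $n$. With $n_k=2^{k^2}$, it follows that $\sum_kP_{\theta^\star}(E_{n_k})=\infty$.

We show that infinitely many of these events occur. Let $\mathcal G_k$ be generated by the first $m_k=n_kT_{n_k}$ points, so that $E_{n_k}\in\mathcal G_k$. For large $k$, the first $n_k$ points contain $2^k$ disjoint blocks of length $m_{k-1}$. The event $E_{n_k}$ is invariant under permutations of these points. Its conditional probabilities given the individual blocks therefore have equal variances. After centering, they are the projections of $\mathbf 1_{E_{n_k}}$ on mutually orthogonal subspaces of $L^2(P_{\theta^\star})$. Bessel's inequality gives the standard bound (cf. Dembo et al., 2001)
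$$\operatorname{Var}\big(P_{\theta^\star}(E_{n_k}\mid\mathcal G_{k-1})\big)\le2^{-k}.$$

The differences between the conditional and unconditional probabilities are thus almost surely absolutely summable. Hence $\sum_kP_{\theta^\star}(E_{n_k}\mid\mathcal G_{k-1})=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_{n_k}$ occur almost surely. This contradicts strong consistency. ∎

## Appendix D: A Smooth Family Whose MLE Fails on a Prescribed List

### D.1 The Construction

Fix $\eta\in(0,1/100]$ with $1/\eta\in\mathbb N$. On $(0,1)$, consider the densities
$$q_\theta(x)=\frac{e^{-\theta x}}{\int_0^1e^{-\theta y}dy},\qquad w_\theta(x)=\frac{e^{-\theta}(1+e^{-\theta})}{(x+e^{-\theta})^2}.$$
Both means tend to zero as $\theta\to\infty$. Choose $\kappa\ge2$ so that both are at most $\eta$ for all $\theta\ge\kappa$.

Let $m(\theta)$ be the mean of $q_\theta$. Then $-m'(\theta)$ is its variance, so $v\le-m'\le1$ on $[-2,\kappa]$ for some $v>0$. Also, $\frac12\le q_\theta\le2$ when $|\theta|\le1$.

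Partition $(0,1)$ into $16^k$ equal intervals, called the *cells of level $k$*. A *pattern of size $k$* is a set $D$ of $k$ distinct midpoints of these cells such that:

* its mean $\bar x_D$ equals $m(\theta_D)$ for some $\theta_D\in[-1,1]$;
* the mean of every nonempty proper subset of $D$ differs from $\bar x_D$ by more than $2\cdot4^{-k}$.

Let $S_D$ be the union of its cells, and put $\gamma_k=16^{-k}/8$.

Fix smooth functions $\chi,\beta:\mathbb R\to[0,1]$. The function $\chi$ vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The function $\beta$ is supported in $[-1,1]$ and has $\beta(0)=1$. Choose $k_0\ge2$ so that, for all $k\ge k_0$,
$$3k16^{-k}\le\eta,\qquad3k16^{-k}\|\beta'\|_\infty\le\tfrac1{100},\qquad16^{-2k}/(2v)<\gamma_k.\tag{14}$$

**Construction 1.** Let $\mathcal D$, the *list*, be any collection of patterns of size at least $k_0$. Assign to its members numbers $s_D\ge\kappa+3+16^{|D|}$ that are at least $3$ apart. Call $J_D=[s_D-1,s_D+1]$ the *window* of $D$. Define
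$$g_\theta=\begin{cases}(1-\chi(\theta-\kappa))\,q_\theta+\chi(\theta-\kappa)\,\eta,&-2\le\theta\le\kappa+1,\\[3pt]\eta+\displaystyle\sum_{D\in\mathcal D}\beta(\theta-s_D)\big(e^{\gamma_{|D|}}q_{\theta_D}-\eta\big)\mathbf 1_{S_D},&\theta\ge\kappa+1,\end{cases}$$
and
$$p_\theta=g_\theta+a(\theta)w_\theta,\qquad a(\theta)=1-\int_0^1g_\theta.$$

Thus $p_\theta=q_\theta$ on $[-2,\kappa]$, and $a(\theta)>0$ for $\theta>\kappa$. For $\theta\ge\kappa+1$, (14) gives
$$\eta\le g_\theta\le3,\qquad a(\theta)\ge1-2\eta,\qquad\int|\partial_\theta g_\theta|\le\tfrac1{100}.\tag{15}$$
Every $p_\theta$ with $\theta\ge\kappa$ has mean at most $3\eta$.

For a sample $x_1,\dots,x_N$, let $\bar x_N$ be its mean, and let $D_N$ be the multiset obtained by rounding it to midpoints of level $N$. The sample is *listed* if $D_N\in\mathcal D$. Write
$$\bar L(\theta)=\frac1N\sum_{i=1}^N\log p_\theta(x_i),\qquad\bar L^*=\max_{[-2,\kappa]}\bar L.$$

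### D.2 Smoothness and Existence

**Lemma D.1.** *For every list, the family is uniformly smooth, and the MLE exists for every sample.*

*Proof.* **Derivatives.** For $\theta\in[-2,\kappa+1]$, the density extends to a positive smooth function of $(\theta,x)$ on a compact rectangle, so the required bounds hold there.

Up to an additive constant, $\theta\mapsto\log(x+e^{-\theta})$ is a translate of $\log(1+e^{-\theta})$. All its derivatives are therefore bounded uniformly in $x$, and $|\partial_\theta^jw_\theta|\le C_jw_\theta$. For $\theta\ge\kappa+1$, the functions $g_\theta$ and $a(\theta)$ are bounded away from zero and have bounded derivatives. Hence $|\partial_\theta^jp_\theta|\le C_j'p_\theta$, which bounds every derivative of $\log p_\theta$. The two parts of the definition join smoothly at $\kappa+1$.

**Distinctness.** Given two parameters, choose an interval of $x$ that avoids the at most two relevant sets $S_D$. On it, each density is the sum of an entire function and $a(\theta)w_\theta$. Its meromorphic continuation has a single pole at $-e^{-\theta}$ if $\theta>\kappa$, and no pole otherwise. The $q_\theta$ are distinct, so all the $p_\theta$ are distinct.

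**Fisher information.** On $[-2,\kappa]$ we have $\mathcal I\ge v$. For $\theta>\kappa$, the continuation of $\partial_\theta p_\theta$ from such an interval has a pole of order three, so $\mathcal I(\theta)>0$. By continuity, $\mathcal I$ is bounded away from zero on $[-2,\kappa+1]$.

For $\theta\ge\kappa+1$, put $z=e^{-\theta}$. Direct integration gives $\int_0^z\partial_\theta w_\theta=(1-z)/4$. By Cauchy–Schwarz and (15),
$$\sqrt{\mathcal I(\theta)}\ge\int_0^z\partial_\theta p_\theta\ge(1-2\eta)\frac{1-z}4-\frac2{100}\ge\frac1{10}.$$

**Existence.** For $\theta\ge\kappa+1$ we have $w_\theta(x)\le2e^{-\theta/2}x^{-3/2}$. Since $\log(1+y)\le\sqrt y$,
$$\bar L(\theta)\le\frac1N\sum_i\log g_\theta(x_i)+\sqrt{2/\eta}\;e^{-\theta/4}\,\frac1N\sum_ix_i^{-3/4}.\tag{16}$$
Outside the windows, the first term is $\log\eta<0=\bar L(0)$. In $J_D$, it is at most $\bar L(\theta_D)+\gamma_{|D|}$. There are finitely many patterns of each size, so $|D|\to\infty$ as $s_D\to\infty$. Thus $\limsup_{\theta\to\infty}\bar L(\theta)\le\bar L^*$, and the continuous function $\bar L$ attains its maximum. We take the smallest maximizer as the MLE. ∎

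### D.3 Which Samples Select a Distant Parameter

Call a sample *$A$-spread* if
$$\frac1N\sum_ix_i^{-3/4}\le A\qquad\text{and}\qquad\frac1{N^2}\sum_{i\ne j}|x_i-x_j|^{-1/2}\le A.$$

**Lemma D.2.**

1. *If the sample is listed, then $\bar L(s_{D_N})>\bar L^*$.*
2. *For every $A$ there is $R\ge\kappa+1$, independent of $N$, with the following property. If the sample is $A$-spread, $\theta\ge R$ and $\bar L(\theta)\ge\bar L^*$, then the sample is listed and $\theta\in J_{D_N}$.*

*Proof.* On $[-2,\kappa]$ we have $\bar L'=m-\bar x_N$ and $-1\le\bar L''\le-v$. For any pattern $D$, it follows that
$$\tfrac12(\bar x_D-\bar x_N)^2\le\bar L^*-\bar L(\theta_D)\le\tfrac1{2v}(\bar x_D-\bar x_N)^2.\tag{17}$$
For the lower bound, evaluate $\bar L$ at $\theta_D+\bar x_D-\bar x_N\in[-2,2]$.

If $D=D_N\in\mathcal D$, then $|\bar x_D-\bar x_N|\le16^{-N}$ and $\bar L(s_D)\ge\bar L(\theta_D)+\gamma_N$. Part 1 follows from (14) and (17).

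For part 2, take $R$ large in terms of $A$. By (16), $\theta$ must lie in a window $J_D$, and we may assume that $k=|D|$ is as large as we wish in terms of $A$. Since $\theta\ge16^k$, the last term of (16) is then at most $\gamma_k$.

Let $u$ be the fraction of sample points outside $S_D$. At these points $g_\theta=\eta\le q_{\theta_D}/e$, so
$$\bar L^*\le\bar L(\theta)\le\bar L(\theta_D)+2\gamma_k-u.\tag{18}$$
In particular, $u\le2\gamma_k<1/(k+1)$.

Let $j=N(1-u)>N/2$ be the number of points in $S_D$. If $j\ge k+1$, the number of ordered pairs that share a cell is at least
$$\frac{j^2}k-j\ge\frac{j^2}{k(k+1)}.$$
Each such pair contributes at least $4^k$ to the second spread sum. This gives $A\ge4^k/(4k(k+1))$, which is false for large $k$. Hence $j\le k$, and so $N=j/(1-u)<k+1$. Since $u$ is a multiple of $1/N$, it must be zero.

Two points in the same cell would now give $4^k\le Ak^2$, which is again false. The sample therefore occupies $N$ distinct cells of $D$. If $N<k$, their midpoints form a nonempty proper subset of $D$, so
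$$|\bar x_D-\bar x_N|>2\cdot4^{-k}-16^{-k}\ge4^{-k}.$$
Then (17) gives $\bar L^*-\bar L(\theta_D)\ge4\gamma_k$, contradicting (18). Thus $N=k$ and $D_N=D$. ∎

**Lemma D.3.** *For every list:*

1. *The MLE is strongly consistent at every $\theta_0>\kappa$.*
2. *Fix $\delta>0$. With $P_{\theta_0}$-probability tending to one as $n\to\infty$, uniformly in $\theta_0\in[-2,\kappa]$, we have $|\hat\theta_N-\theta_0|\le\delta$ for every $N\ge n$ at which the sample is not listed.*
3. *With $P_{\theta_0}$-probability tending to one, uniformly in $|\theta_0|\le3/4$, the following holds for every $N\ge n$: the rounded sample $D_N$ is a pattern, and if it is listed then $\hat\theta_N\ge16^N$.*

*Proof.* The average $N^{-1}\sum_i x_i^{-3/4}$ and the U-statistic with kernel $|x-y|^{-1/2}$ are nonnegative reverse martingales. Their means are bounded in terms of $\sup p_{\theta_0}$. By Doob's maximal inequality, all initial segments of the corpus are $A$-spread with probability at least $1-C/A$, uniformly for $\theta_0$ in a compact set. Fix $A$ and take $R\ge\theta_0$ as in Lemma D.2. We let $A\to\infty$ at the end.

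On $[-2,R]$ we use the argument of Wald (1949). The log-densities there are uniformly bounded and Lipschitz in $\theta$. Hoeffding's inequality on a finite net, with a union bound over $N$, gives
$$\sup_{N\ge n}\ \sup_{\theta\le R}|\bar L(\theta)-\mathbb E_{\theta_0}\log p_\theta|\longrightarrow0$$
in probability, uniformly in $\theta_0\le R$. The function $\mathrm{KL}(p_{\theta_0}\|p_\theta)$ is continuous on $[-2,R]^2$ and positive off the diagonal. Hence, with probability tending uniformly to one, every maximizer over $[-2,R]$ is within $\delta$ of $\theta_0$ for all $N\ge n$. Together with Lemma D.2, this proves part 2.

If $\theta_0>\kappa$, the same convergence gives $\bar L(\theta_0)\ge\bar L^*+c$ for all large $N$, where $c>0$ does not depend on $R$. By (16), we may enlarge $R$ so that $\bar L<\bar L^*+c$ beyond $R$ for all $A$-spread samples. This proves part 1.

For part 3, take $\delta=1/4$, so that the maximum over $[-2,R]$ equals $\bar L^*$. For a listed sample, both parts of Lemma D.2 then force $\hat\theta_N\in J_{D_N}$.

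It remains to show that $D_N$ is a pattern. The probability that two points share a cell is at most $N^216^{-N}$. Suppose that a nonempty proper subset of the indices violates the separation of means. Before rounding, its mean is then within $3\cdot4^{-N}$ of $\bar x_N$. Fix an index outside the subset and condition on all other points. The remaining point is confined to an interval of length $6N4^{-N}$, which has probability at most $12N4^{-N}$. A union bound over subsets gives $12N2^{-N}$. Finally, by Hoeffding's inequality, the rounded mean lies outside $m([-1,1])$ with probability at most $Ce^{-cN}$. All three bounds are summable in $N$. ∎

Consequently, to prove consistency everywhere, it suffices to show that the probability of being listed tends to zero for each $\theta_0\in[-2,\kappa]$. For strong consistency, it suffices that the sample is almost surely listed only finitely often.

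### D.4 Collapse Is Permanent

**Lemma D.4.** *Let $|\theta^\star|\le1/2$, take $r=1/4$, and let $T_n\in\mathbb N\cup\{\infty\}$. Define the events*

* *$G_n$: the first $nT$ points are listed for some finite $T\le T_n$;*
* *$V_n$: for some finite $T_0\le T_n$, we have $\mathrm{TV}(p_{\theta^{(T)}},p_{\theta^\star})\ge1-8\sqrt\eta$ for all $T\ge T_0$.*

*If $M_n(G_n)\to1$, then $\mathbb P_n(V_n)\to1$. If $\limsup M_n(G_n)>0$, then $\limsup\mathbb P_n(V_n)>0$.*

*Proof.* With $\tau$ as in Appendix C, let
$$G_n'=\{\tau<\infty,\ \tau\le T_n,\ \hat\theta_{n\tau}\ge16^{n\tau}\}.$$
Lemma D.3 with $\delta=\rho/2$ gives $M_n(G_n\setminus G_n')\to0$. The coupling in Appendix C gives $\mathbb P_n(G_n')=Q_n(G_n')$. By Theorem 1, it suffices to prove $\mathbb P_n(G_n'\setminus V_n)\to0$.

Work under $\mathbb P_n$. Let $y_t=\bar x_{nt}$, let $\mu_t$ be the mean of $p_{\theta^{(t)}}$, and let $\mu_t+\zeta_t$ be the sample mean of batch $t$. The martingale $Z_t=\sum_{s<t}\zeta_s/(s+1)$ has variance at most $2/n$. We may therefore assume that $\sup_t|Z_t|\le\eta/2$. For $t\ge1$,
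$$y_{t+1}=y_t+\frac{\mu_t-y_t}{t+1}+Z_{t+1}-Z_t,\qquad\mu_t\le\max\{y_t,3\eta\}.\tag{19}$$
The inequality is immediate when $\theta^{(t)}\ge\kappa$. Otherwise, the right derivative of $\bar L$ at the maximizer is $\mu_t-y_t$, and it must be nonpositive.

**The pooled mean becomes small.** On $G_n'$, put $N=n\tau$, $\theta=\theta^{(\tau)}\ge16^N$ and $\tau'=\tau/\eta$. For large $n$, each point of batch $\tau$ lies in $(0,e^{-\theta}]$ with conditional probability at least $1/4$. Except with probability $(3/4)^n$, some point does. At that point $p_\theta\ge e^\theta/8$, and $p_\theta\ge\eta$ everywhere.

For $\tau<t\le\tau'$, the total log-likelihood of $\theta$ on the first $nt$ points is thus at least
$$16^N-\log8-(N/\eta)\log(1/\eta).$$
Every parameter in $[-2,\kappa]$ has total log-likelihood at most $CN/\eta$. For large $n$, it follows that $\theta^{(t)}>\kappa$, and hence $\mu_t\le3\eta$, throughout $\tau\le t\le\tau'$. Summation by parts gives $|\sum_{\tau\le t<\tau'}\zeta_t|\le2\tau'\sup_t|Z_t|\le\eta\tau'$. Therefore
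$$y_{\tau'}\le\tau/\tau'+3\eta+\eta=5\eta.$$

**The pooled mean stays small.** Given $t\ge\tau'$, let $u$ be the last time in $[\tau',t]$ with $y_u\le5\eta$. If $u<t$, then (19) gives
$$y_{u+1}\le5\eta+Z_{u+1}-Z_u,\qquad y_{s+1}\le y_s+Z_{s+1}-Z_s\quad(u<s<t).$$
In either case, $y_t\le5\eta+Z_t-Z_u\le6\eta$.

We conclude that $\mu_t\le6\eta$ for all $t\ge\tau$. By Markov's inequality, all these models give $(0,\sqrt\eta]$ mass at least $1-6\sqrt\eta$. The true distribution gives it mass at most $2\sqrt\eta$. Hence $V_n$ holds with $T_0=\tau$. ∎

## Appendix E: Proofs of Theorems 5 and 6

Choose $\eta$ with $8\sqrt\eta\le\epsilon$. For a nonempty compact $F\subseteq[-\frac12,\frac12]$ and a positive function $\psi$, let $\mathcal D(F,\psi)$ consist of all patterns $D$ of size $N\ge k_0$ with
$$\sqrt{\psi(N)/N}\le\operatorname{dist}(\theta_D,F)\le N^{-1/10}.\tag{20}$$

We first check consistency for this list. If $\theta_0\in[-2,\kappa]$ and $D_N$ is a pattern, then
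$$|\theta_{D_N}-\theta_0|\le\big(|\bar x_N-m(\theta_0)|+16^{-N}\big)/v.\tag{21}$$
Under $P_{\theta_0}$, the right side is $O(N^{-1/2})$ in probability. By the law of the iterated logarithm, it is $O(\sqrt{\log\log N/N})$ almost surely.

If $\theta_0\notin F$, the upper bound in (20) almost surely excludes the sample from the list for all large $N$. If $\theta_0\in F$, the lower bound excludes it with probability tending to one when $\psi\to\infty$, and almost surely for all large $N$ when $\psi(N)/\log\log N\to\infty$. By Lemma D.3, the MLE is everywhere consistent under the first condition on $\psi$, and everywhere strongly consistent under the second.

**Proof of Theorem 5.** Let $b(n)=1$ for the first statement and $b(n)=\log\log(n+16)$ for the second. Set
$$T_n=\min\{\phi(n),n\},\qquad f(n)=\inf_{k\ge n}\frac{T_k}{b(k)},\qquad\psi(N)=b(N)\sqrt{f(\lceil\sqrt N\rceil)}.$$
The function $f$ is positive, nondecreasing and unbounded. Hence $\psi/b\to\infty$, and the list $\mathcal D(\{0\},\psi)$ gives the required form of consistency.

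Put $N=nT_n\le n^2$. Since $b(n^2)\le2b(n)$,
$$\frac{n\,\psi(N)}N\le\frac{2b(n)\sqrt{f(n)}}{T_n}\le\frac2{\sqrt{f(n)}}\longrightarrow0.$$
The lower bound in (20) is therefore $o(n^{-1/2})$, while the upper bound is at least $n^{-1/5}$.

Under $M_n$, the rounded sample $D_N$ is a pattern with probability tending to one. By (21), with $\nu\sim\pi_n$ the generating parameter,
$$\sqrt n\,\theta_{D_N}=\sqrt n\,\nu+O_P(T_n^{-1/2}).$$
This converges in distribution to a standard Gaussian, so (20) holds with probability tending to one. Thus $M_n(G_n)\to1$, and Lemma D.4 completes the proof. ∎

**Proof of Theorem 6.** Take $T_n=\infty$ in Lemma D.4.

For part 1, use $\mathcal D(F,\psi)$ with $\psi(N)=\log(N+1)$. The MLE is then everywhere strongly consistent. Fix $\theta^\star\in F$, and consider $\theta\in B\setminus F$ with $|\theta-\theta^\star|\le n^{-1/4}$. Put $\delta=\operatorname{dist}(\theta,F)\in(0,n^{-1/4}]$, and let $N$ be the smallest multiple of $n$ that is at least $\delta^{-4}$. Then
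$$N^{-1/4}\le\delta\le2N^{-1/4}.$$

By Lemma D.3, (21) and Chebyshev's inequality, $D_N$ is a pattern with $|\theta_{D_N}-\theta|\le N^{-1/4}/2$ with $P_\theta$-probability tending to one, uniformly over these $\theta$. For large $n$, such a pattern satisfies (20). Integrating over $\theta$ gives
$$M_n(G_n)\ge\pi_n(F^c)-o(1).$$

If $F$ is null, then $\pi_n(F^c)=1$. If $\theta^\star$ is not a density point of $F$, then $F^c$ occupies a fixed positive fraction of $B_{1/\sqrt n}(\theta^\star)$ for infinitely many $n$, so $\limsup\pi_n(F^c)>0$. Both claims follow from Lemma D.4.

For part 2, list every pattern $D$ of size $N\ge k_0$ with $\min D\le2/(N\log N)$. For $\theta_0\in[-2,\kappa]$, a sample of size $N$ is listed with probability $O(1/\log N)$. By Lemma D.3, the MLE is everywhere consistent.

Now fix $n\ge2$ and $|\theta|\le3/4$. Under $P_\theta$, the events
$$\big\{x_{nT}\le1/(nT\log(nT))\big\},\qquad T\ge1,$$
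are independent, and their probabilities have an infinite sum. Almost surely, infinitely many occur. At each such $N=nT\ge k_0$, the sample is listed provided that $D_N$ is a pattern. Part 3 of Lemma D.3 therefore gives $M_n(G_n)\to1$ for every $|\theta^\star|\le1/2$. Lemma D.4 completes the proof. ∎
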